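# What Resets Optimize in Language Model Reasoning: Arbitrary Dynamics under Prefix Masking and an Exact Reset-Count Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-Reset Policy Optimization (SRPO) locates the first error in a failed solution, resamples from that point, and reinforces only the new suffixes. We show that, with shared parameters, this update need not optimize anything. With one prompt, two reasoning steps, a log-linear policy and a perfect localizer, its mean update can approximate any smooth vector field on a compact box, while its success rate approximates any unrelated smooth function. We then give an objective that resets can optimize: the expected number of resets before the first correct answer. For every localizer that eventually reaches a correct answer, this count equals the negative log success probability of the *reset-free* policy plus two nonnegative terms, one for localization and one for step granularity. The capped count has an unbiased gradient estimate that uses only outcome rewards, so a smooth policy and localizer can be trained jointly to stationarity. Under a separation condition, and for a class of fixed imperfect localizers, training also converges globally. Its cost is polynomial in the initial reset count and involves no coverage coefficient. On a family of such tasks, this cost is polynomial in the horizon, whereas GRPO and SRPO need exponentially many rollouts.

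## 1 Introduction

Reinforcement learning with verifiable rewards observes one bit at the end of a long solution. Samanta et al. (2026) use resets to decide which steps that bit should affect. Their method, SRPO, asks the model where a failed trace first went wrong and trains on continuations sampled from there. Their baseline, RRPO, picks the reset point at random. They support SRPO with a one-step guarantee for Conservative Policy Iteration (CPI; Kakade and Langford, 2002) with a credit-assignment oracle. They leave open the convergence of credit-aware optimization and the joint training of policy and localizer.

Both questions depend on what a reset-based method optimizes. Without resets the answer is known: GRPO (Shao et al., 2024) ascends an increasing transform of each prompt's success probability (Davis and Recht, 2025). With resets, the policy's own failures decide which states are trained. CPI can change the policy at those states alone, but a model with shared parameters cannot.

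> **Counting resets.** On average, one reset buys at most one nat of log success probability, however well it is placed. The number of resets needed to repair a solution therefore bounds how unlikely the policy was to succeed unaided. Policy and localizer can both be trained to reduce it.

**Contributions.**

1. *Impossibility.* With shared parameters, the mean updates of SRPO and RRPO can be arbitrary (Theorem 1). Even with a perfect localizer, SRPO can drive success from $1-\varepsilon$ to below $\varepsilon$, or oscillate between these levels forever.
2. *Theory.* We prove an exact identity between the reset count and the log success probability (Theorem 3). It has no horizon factor and allows localizers that use hindsight or know the verifier.
3. *Algorithm.* Reset-Count Policy Optimization (RCPO) trains any smooth policy and localizer to stationarity (Theorem 4). It converges globally if the policy's scores separate correct from wrong steps, the localizer is fixed and error-local, and either solutions are unique or resets are never too early (Theorem 5).

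## 2 Preliminaries

We use the Thought MDP of Samanta et al. (2026). A prompt $x_0\sim\mu$ is followed by $H$ thoughts, each drawn from a finite set. All thoughts have the same token length. A state is a prefix $x=(x_0,y_1,\dots,y_h)$, and a *trace* is a prefix with $h=H$. A verifier gives each trace a reward $R\in\{0,1\}$.

Policies have full support, and every prompt has a rewarded trace. Write
$$V(x)=\mathbb E_\pi[R\mid x],\qquad J=\mathbb E_{x_0\sim\mu}V(x_0).$$
A policy is *log-linear* if $\pi_\theta(y\mid x)\propto\pi_0(y\mid x)\,e^{\langle\theta,\phi(x,y)\rangle}$. The *score* of a random choice is the gradient of its log-probability.

A state is *clean* if it has a rewarded completion. A thought at a clean state is *correct* if it leads to a clean state, and *wrong* otherwise. Each failed trace has a first wrong thought. The *perfect localizer* resets to the state at which that thought was drawn.

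**Masked reset updates.** SRPO samples rollouts until one fails, possibly with a cap on attempts. The failed rollout is the *seed*. The first $G\ge2$ other rollouts from the prompt form the base group. The localizer selects a prefix of the seed, and $G$ continuations of that prefix form the shared-prefix group.

Each group averages the advantage-weighted, length-normalized scores of its newly sampled thoughts. The seed and the shared prefix receive no gradient. We write $U(\theta)$ for the expected sum of the two group updates.

Before length normalization, an independent group started at $x$ has mean update $g(V(x))\nabla V(x)$ for a scalar function $g$ (Lemma 7). We allow any advantages that depend only on the group's rewards and give $g>0$ on $(0,1)$. This includes SRPO's standardized advantages, mean-centered advantages and leave-one-out advantages.

## 3 From Masked Updates to Reset Counts

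| Method | Objective of the mean update | Rollouts on the tasks of Corollary 6 |
|---|---|---|
| GRPO | a transform of per-prompt success | $e^{\Omega(H)}$ |
| RRPO, SRPO | none in general | $e^{\Omega(H)}$, for every localizer |
| RCPO | capped reset count | $\mathrm{poly}(H)$, with an imperfect localizer |

*Table 1. Summary of the results. Parameters other than $H$ are held fixed.*

### 3.1 Prefix Masking Permits Arbitrary Dynamics

Consider a task with $H=2$ in which every first thought is correct. The error in a failed trace is then always the second thought. A *$\lambda$-localizer* identifies it with probability $\lambda$ and otherwise resets to the prompt. The case $\lambda=1$ is SRPO with the perfect localizer, and $\lambda=1/2$ is RRPO.

**Theorem 1 (Arbitrary dynamics).** *Fix $G$, an advantage rule as above, and $\lambda\in(0,1]$. Let $\Theta\subset\mathbb R^d$ be a compact box, and let $F:\mathbb R^d\to\mathbb R^d$ and $j:\mathbb R^d\to(0,1)$ be any smooth maps. For every $\varepsilon>0$, there are a single-prompt task of this form and a log-linear policy such that, with the $\lambda$-localizer,*
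$$\|U-F\|_{C^1(\Theta)}\le\varepsilon\qquad\text{and}\qquad\|J-j\|_{C^1(\Theta)}\le\varepsilon .$$

The maps $F$ and $j$ are chosen independently, so the reward landscape places no constraint on the update. On the same tasks, GRPO's mean update is a positive multiple of $\nabla J$.

**Corollary 2 (Collapse and cycling).** *Let $\varepsilon\in(0,1/2)$, and consider the flow $\dot\theta=U(\theta)$ of SRPO with the perfect localizer.*

*a) There is a task with $d=1$ on which the flow starts at $J>1-\varepsilon$, decreases $J$ strictly, and converges to a stable equilibrium with $J<\varepsilon$.*

*b) There is a task with $d=2$ on which the flow has an attracting periodic orbit that visits both $J>1-\varepsilon$ and $J<\varepsilon$.*

The proofs are in Appendix A.

### 3.2 The Reset-Count Identity

**The repair process.** Sample a rollout from the prompt. After each failure, a localizer selects a previously visited nonterminal state, and the policy samples a fresh continuation from it. Stop at the first success. The localizer may use the whole history, its own randomness, and full knowledge of $\pi$ and $R$.

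Let $N$ be the number of failed rollouts, which is also the number of resets. Define
$$L=\mathbb E[N],\qquad L_K=\mathbb E[\min(N,K)].$$

For the analysis, the *record* is the largest value of $V$ among the states visited so far. At reset $i$, let $x^{(i)}$ be the selected state and $M^{(i)}$ the current record. Let $\rho_t\ge1$ be the factor by which the $t$-th sampled thought raises the record.

**Theorem 3 (Reset-count identity).** *Fix a prompt, and write $J=V(x_0)$.*

*a) For every localizer with $N<\infty$ almost surely,*
$$L\;=\;\log\frac1J\;+\;\underbrace{\mathbb E\sum_{i=1}^{N}\Big(1-\frac{V(x^{(i)})}{M^{(i)}}\Big)}_{\text{localization regret}}\;+\;\underbrace{\mathbb E\sum_t\big(\rho_t-1-\log\rho_t\big)}_{\text{granularity gap}}. \tag{1}$$
*Both terms are nonnegative. The law $q$ of the final trace also satisfies $\mathrm{KL}(q\,\|\,\pi)\le L$.*

*b) For every localizer, $N$ stochastically dominates a Poisson variable with mean $\log(1/J)$.*

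*c) Suppose no thought multiplies $V$ by more than $\kappa>1$. Then*
$$\log\frac1J\;\le\;\inf_{\text{localizers}}L\;\le\;\frac{\kappa-1}{\log\kappa}\,\log\frac1J .$$
*Resetting to a highest-value prefix of the latest trace satisfies the upper bound. The constant is optimal for every $\kappa$.*

The proof is in Appendix B. Averaging over prompts and applying Jensen's inequality gives $J\ge e^{-L}$. Also $1-J=\Pr(N\ge1)\le L_K$. Both bounds concern the policy deployed *without* resets, and neither requires trust in the localizer.

### 3.3 Why Do the Two Approaches Differ?

On a two-thought task, let $q_k$ be the probability of taking route $k$, and let $v_k$ be the success probability on that route. Then $J=\sum_kq_kv_k$, and Lemma 7 gives
$$U=a(J)\,\nabla J+b(J)\sum_kq_k\,\nabla\psi(v_k),\qquad \psi'(v)=(1-v)\,g(v), \tag{2}$$
with $b>0$. The last sum is one half of the product rule for $\sum_kq_k\psi(v_k)$. Masking omits the half that records how the update moves probability between routes. When $q_k$ and $v_k$ share parameters, the remaining half can be any vector field.

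Parameter sharing is essential here. SRPO's mean update is a nonnegative reweighting of the per-state terms of $\nabla J$. If states have disjoint parameters, these terms are orthogonal and $\langle U,\nabla J\rangle\ge0$, in agreement with the CPI analysis.

The reset count is the expectation of a single observable cost, so its gradient omits nothing. Identity (1) makes it a variational bound on $-\log J$, with the localizer as the variational parameter. The bound becomes tight as $\kappa\to1$. Moreover, a localizer whose count is within $\Delta$ of optimal has localization regret at most
$$\Delta+\Big(\frac{\kappa-1}{\log\kappa}-1\Big)\log\frac1J .$$

The identity favors resets to high-value states. When the solution is unique, the perfect localizer chooses such a state. With several routes it may not. Suppose two routes are equally likely and succeed with probabilities $1$ and $\delta$ at the second thought. First-error resets give $L=(1-\delta)/(2\delta)$, while restarting from the prompt gives $L<1$.

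## 4 Methods

RCPO is stochastic gradient descent on $L_K$ with the score-function estimator (Williams, 1992). The policy and localizer may share parameters, as they do in self-localization.

**Algorithm 1: RCPO**

*Input:* parameters $\theta_0$, cap $K$, step size $\eta$, iteration count $T$.

For $t=0,\dots,T-1$:

1. Draw a fresh prompt. Run the repair process under $\theta_t$ until it succeeds or has used $K$ rollouts.
2. Let $C$ be the number of failed rollouts.
3. Let $S$ be the sum of the scores of all sampled thoughts and localizer choices. Count each thought once, when it is sampled.
4. Set $\theta_{t+1}=\theta_t-\eta\,C\,S$.

Return $\hat\theta$, drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.

RCPO differs from SRPO in two main ways. The seed receives gradient, which restores the missing half of the product rule. Resets are also sequential, so progress accumulates across failed attempts.

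## 5 Results

Throughout this section, the log-probability of every thought and localizer choice has gradient norm at most $B$ and Hessian norm at most $B^2$. Supports do not depend on $\theta$. A log-linear policy with $\|\phi\|\le1$ and a fixed localizer satisfies this with $B=2$. The proofs are in Appendix C.

### 5.1 Joint Training with an Arbitrary Localizer

**Theorem 4 (Stationarity).** *We have $\mathbb E[CS]=\nabla L_K$. Let $D,\zeta>0$ with $L_K(\theta_0)\le D$, and set*
$$\eta=\frac{\zeta^2}{8H^2K^5B^4},\qquad T=\Big\lceil\frac{2D}{\eta\zeta^2}\Big\rceil .$$
*Then $\mathbb E\|\nabla L_K(\hat\theta)\|^2\le\zeta^2$, and $\mathbb E L_K(\theta_t)\le2D$ for every $t<T$.*

As with other variational bounds, decreasing $L_K$ need not increase $J$ at every step. It does preserve the lower bound on $J$. On the task of Corollary 2(a), with the same localizer and starting point, gradient flow on $L_K$ keeps $J\ge1-\varepsilon$ forever (Appendix A.3).

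### 5.2 Global Convergence with an Imperfect Localizer

We use three conditions.

- **Separation.** There is $\gamma\in(0,B]$ such that, for each $\theta$, some unit vector $u$ has the following property. At every clean state, $\langle u,\nabla\log\pi_\theta(y\mid x)\rangle$ has a common value on correct thoughts and is at least $\gamma$ smaller on wrong thoughts.
- **Error-locality.** The localizer does not depend on $\theta$ and selects a prefix of the latest trace using fresh randomness. The law of the selected index depends only on that trace up to and including its first wrong thought. The prefix is clean with positive probability.
- **Return.** Either each prompt has exactly one rewarded trace, or the localizer never resets earlier than the perfect localizer would.

For log-linear policies with unique solutions, separation is the usual margin condition. With many solutions, it holds if the indicator of a correct thought is linear in $\phi$. The localizer may overshoot the error in both cases. With unique solutions it may also undershoot.

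**Theorem 5 (Global convergence).** *Under these three conditions, every $\theta$ and $K$ satisfy*
$$1-J(\theta)\;\le\;\frac{\|\nabla L_K(\theta)\|}{\gamma}+\frac{L_K(\theta)}{K}. \tag{3}$$
*Suppose $L(\theta_0)\le D$ with $D\ge1$, and let $\varepsilon\in(0,1)$. Run RCPO as in Theorem 4 with $K=\lceil4D/\varepsilon\rceil$ and $\zeta=\gamma\varepsilon/2$. Then $\mathbb EJ(\hat\theta)\ge1-\varepsilon$, and the expected number of rollouts is*
$$O\!\left(\frac{H^2B^4D^7}{\gamma^4\varepsilon^9}\right).$$

The guarantee is over the prompt distribution. It has no separate dependence on the parameter dimension, the number of thoughts, or the initial success probability. We have not optimized the exponents.

### 5.3 An Exponential Separation

**Corollary 6.** *Assume the conditions of Theorem 5 with unique solutions. Suppose that, under $\theta_0$, the odds of a wrong thought equal $o>0$ at every clean nonterminal state. The initial success probability is then $J_0=(1+o)^{-H}$.*

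*Suppose each localization is clean with probability at least $\beta$. Given that it is clean, suppose it falls at least $k$ steps too early with probability at most $t_k$, where $o\sum_{k\ge1}t_k\le1/2$.*

*a) Theorem 5 applies with $D=\max(1,2oH/\beta)$.*

*b) GRPO, RRPO and SRPO, with any localizer and standardized advantages, make a nonzero update within $n$ prompts with probability at most $n(2G+1)J_0\log(e/J_0)$.*

> **Takeaway.** Better localization alone cannot make a masked update sound. Counting resets gives an objective that bounds reset-free performance for every localizer. Localization quality determines how tight that bound is and how much it costs to optimize.

## 6 Related Work

Reweighting states is known to bias policy gradients. Imani et al. (2018) give an off-policy counterexample. Nota and Thomas (2020) show that dropping the discount factor yields a non-gradient field that can converge to a pessimal policy. Theorem 1 shows that, for masked resets, every smooth field can be approximated jointly with every smooth success landscape. Its form follows the Sonnenschein–Mantel–Debreu theorem (Debreu, 1974), and its oscillatory construction borrows from Nash (1954). Among reset-free objectives, Tajwar et al. (2026) approximate log success probability using independent rollouts.

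Several works use restarts to overcome rare success. Setlur et al. (2026) condition on prefixes of successful off-policy traces. Rohatgi et al. (2025) backtrack using an imperfect value function. Azarmehr et al. (2026) study optimal rewinding strategies for reaching a target in a fixed Markov chain. Li (2026) analyzes the exponential cost of Monte Carlo value estimates on long chains. Mousavi-Hosseini and Erdogdu (2026) show that exact process rewards let policy gradients avoid the base-model barrier under a margin condition. Theorem 5 uses noisy reset locations in place of step rewards and also covers some tasks with many solutions. Luo et al. (2024) use a related cost, the number of human interventions, in interactive imitation learning.

The tools behind Theorem 3 are classical. Lemma 9 is a discrete Azéma–Yor martingale (Azéma and Yor, 1979; Nikeghbali and Yor, 2006). Poisson counts with mean proportional to a negative log probability appear in ideal multilevel splitting (Guyader et al., 2011). The quantity $J\log(e/J)$ appears in prophet inequalities (Hill and Kertz, 1983). Our contribution is the exact decomposition for arbitrary hindsight localizers and its use as a training objective. Theorem 4 follows the standard analysis of Ghadimi and Lan (2013).

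## 7 Limitations and Conclusion

Theorem 1 is a worst-case statement about mean updates. Its tasks use large thought sets and large features. It does not concern the statewise CPI algorithm of Samanta et al. (2026), and it does not show that collapse occurs on their benchmarks.

Our global guarantee needs the three conditions of Section 5.2. For a jointly trained localizer we prove only stationarity. The speedup in Corollary 6 relies on repeated calls to an informative localizer, which other algorithms could also exploit. We report no experiments.

Within these limits, SRPO has no general convergence guarantee under shared parameters, even with perfect localization. The reset count provides a single outcome-supervised objective for the policy and the localizer, with an exact relation to reset-free success. Global guarantees for learning the localizer remain open.

## Appendix A: Proofs for Theorem 1

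### A.1 Supporting Lemmas

Consider a two-thought task whose first thoughts are partitioned into routes. Route $k$ has total probability $q_k(\theta)$. Every first thought on it has value $v_k(\theta)\in(0,1)$.

**Lemma 7 (Mean update).** *Equation (2) holds with smooth functions $a,b,\psi$ on $(0,1)$ that do not depend on the task. Moreover, $b>0$ and $\psi'>0$.*

*Proof.* Let $S$ be the total score of a continuation from a state of value $v$. Then
$$\mathbb E[S\mid R=1]=\frac{\nabla v}{v},\qquad \mathbb E[S\mid R=0]=-\frac{\nabla v}{1-v}.$$
Condition on the rewards $r_1,\dots,r_G$ of an independent group. Its mean update is $g(v)\nabla v$, where
$$g(v)=\frac{1}{G\,v(1-v)}\sum_{i=1}^G\mathbb E\big[\hat A_i\,(r_i-v)\big].$$
This function is smooth on $(0,1)$. For standardized advantages, the sum is proportional to $\mathbb E\sqrt{n(G-n)}>0$ with $n\sim\mathrm{Bin}(G,v)$.

Removing the seed changes the law of the base group's rewards, but that law is still polynomial in $J$. The same conditioning shows that the base group contributes $a_0(J)\nabla J$ for a smooth $a_0$.

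A seed exists with probability $s(J)$, equal to $1$ without a cap and to $1-J^m$ with a cap of $m$ attempts. The seed is a rollout conditioned on failure, so its route is $k$ with probability $q_k(1-v_k)/(1-J)$. Measure length in thoughts. The shared-prefix group then contributes
$$s(J)\Big[\frac{1-\lambda}{2}\,g(J)\nabla J+\frac{\lambda}{1-J}\sum_kq_k(1-v_k)\,g(v_k)\nabla v_k\Big].$$
Take $a=a_0+(1-\lambda)sg/2$ and $b(J)=\lambda s(J)/(1-J)$. ∎

**Lemma 8 (Log-linear realization).** *Let $p=(p_k)$ be a smooth, strictly positive probability vector defined near $\Theta$. There are log-linear distributions on finite sets, partitioned into types $k$, whose type probabilities converge to $p$ in $C^2(\Theta)$.*

*Proof.* Let $\sigma$ be the coordinatewise logistic map. Use a smooth cutoff to interpolate between $p\circ\sigma^{-1}$ and the uniform vector. This gives a smooth positive probability vector $\tilde p$ on $[0,1]^d$ with $\tilde p\circ\sigma=p$ near $\Theta$.

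Take thoughts $(k,n)$ with $n\in\{0,\dots,m\}^d$, features $\phi(k,n)=n$, and base probabilities
$$\pi_0(k,n)=\tilde p_k(n/m)\prod_{i=1}^d\binom m{n_i}2^{-m}.$$
Since $\sum_k\tilde p_k=1$, the normalizer at $\theta$ is $\prod_i((1+e^{\theta_i})/2)^m$. Type $k$ therefore has probability
$$\sum_n\tilde p_k(n/m)\prod_i\binom m{n_i}\sigma(\theta_i)^{n_i}\big(1-\sigma(\theta_i)\big)^{m-n_i}.$$
This is the tensor-product Bernstein polynomial of $\tilde p_k$, evaluated at $\sigma(\theta)$. For a $C^2$ function on the cube, these polynomials converge uniformly together with all derivatives of order at most two (Veretennikov and Veretennikova, 2016). ∎

### A.2 Proof of Theorem 1

We work on a slightly larger compact box. Define
$$f=\frac{F-a(j)\nabla j}{b(j)}.$$
By (2), we want $\sum_kq_kv_k=j$ and $\sum_kq_k\nabla\psi(v_k)=f$.

Choose constants $0<v_-<\min j\le\max j<v_+<1$, and then choose
$$0<\delta<\min(\min j-v_-,\;v_+-\max j).$$
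Normalize $\psi(1/2)=0$, and choose $r>0$ with $[-r,r]\subset\psi((1/4,3/4))$.

**Step 1: Produce the vector field.** For $i\in[d]$ and $\ell\in\{0,1,2\}$, let $\alpha_{i\ell}=\omega\theta_i+2\pi\ell/3$. Create a route with
$$v_{i\ell}=\psi^{-1}(r\sin\alpha_{i\ell}),\qquad q_{i\ell}=\frac{\delta}{3d}+\frac{2f_i(\theta)}{3r\omega}\cos\alpha_{i\ell}.$$
Take $\omega$ large enough that every $q_{i\ell}$ is positive. We have $\sum_\ell\cos\alpha_{i\ell}=0$ and $\sum_\ell\cos^2\alpha_{i\ell}=3/2$. These routes therefore have total probability $\delta$, and
$$\sum_{i,\ell}q_{i\ell}\nabla\psi(v_{i\ell})=\sum_ie_i\sum_\ell q_{i\ell}\,r\omega\cos\alpha_{i\ell}=f .$$

**Step 2: Set the success rate.** Let $w=\sum_{i,\ell}q_{i\ell}v_{i\ell}\in(0,\delta)$. Add two routes with constant values $v_\pm$ and probabilities
$$q_+=\frac{j-w-(1-\delta)v_-}{v_+-v_-},\qquad q_-=\frac{(1-\delta)v_+-j+w}{v_+-v_-}.$$
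Both are positive by the choice of $\delta$. They sum to $1-\delta$, and $q_+v_++q_-v_-=j-w$. Since $\nabla v_\pm=0$, these routes leave the sum in Step 1 unchanged. We now have $J=j$ and $U=F$ exactly.

**Step 3: Make the policy log-linear.** Apply Lemma 8 to $(q_k)$ at the prompt. After any thought on route $k$, apply it to $(v_k,1-v_k)$, and reward exactly the second thoughts of the first type. Every first thought is correct, as required.

The new route probabilities and values converge to the old ones in $C^2(\Theta)$. Hence $J\to j$ in $C^2(\Theta)$, and (2) gives $U\to F$ in $C^1(\Theta)$. ∎

### A.3 Proof of Corollary 2

**Part (a).** Take $\Theta=[-1,2]$ and $F(\theta)=-\theta$. Choose $j:\mathbb R\to(\varepsilon/3,1)$ with $j'>0$, $j(0)<\varepsilon/2$ and $j(1)>1-\varepsilon^2/10$. For a close enough approximation, $J'>0$ and $U'<0$ on $\Theta$. Moreover, $U$ has a unique zero, which lies near $0$ and has $J<\varepsilon$. The flow from $\theta=1$ decreases to this zero.

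For the comparison in Section 5.1, take $v_-=\varepsilon/4$. After approximation, at $\theta=1$ we have $v_k\ge\varepsilon/5$ for all $k$ and $1-J\le\varepsilon^2/5$. With the perfect localizer,
$$L_K(1)\le L(1)=\sum_kq_k\frac{1-v_k}{v_k}\le\frac{5(1-J)}{\varepsilon}\le\varepsilon .$$
Gradient flow on $L_K$ thus maintains $1-J\le L_K\le\varepsilon$.

**Part (b).** Take $\Theta=[-2,2]^2$ and $F(\theta)=(1-\|\theta\|^2)\theta+(-\theta_2,\theta_1)$. The unit circle is a hyperbolic attracting periodic orbit. Such an orbit persists, and moves continuously, under small $C^1$ perturbations of the field. Take $j(\theta)=\sigma(c\theta_1)$ with $c$ large. ∎

## Appendix B: Proof and Tightness for Theorem 3

### B.1 Supporting Lemma

Let $f\ge0$ be a function of the trace with $\mathbb E_\pi f>0$, and let $W(x)=\mathbb E_\pi[f\mid x]$. Define records and the factors $\rho_t$ using $W$ in place of $V$.

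**Lemma 9 (One rollout).** *Suppose a rollout starts at a visited state $x$ when the record is $M$. Let it end at trace $\tau$ with record $M'$. Conditionally on everything before the rollout,*
$$\mathbb E\Big[\frac{f(\tau)}{M'}+\sum_{t\text{ in the rollout}}(\rho_t-1)\Big]=\frac{W(x)}{M}.$$

*Proof.* Let $W_t$ and $M_t$ be the value and record along the rollout. Then
$$\frac{W_t}{M_t}+\rho_t-1=\frac{W_t}{M_{t-1}}.$$
If $W_t\le M_{t-1}$, this holds because $\rho_t=1$. Otherwise it holds because $M_t=W_t$.

The process $W_t/M_t+\sum_{s\le t}(\rho_s-1)$ thus has increments $(W_t-W_{t-1})/M_{t-1}$. The continuation is freshly sampled from $\pi$, so these increments have conditional mean zero, however $x$ was chosen. The rollout has at most $H$ steps, and the claim follows. ∎

### B.2 Proof of Theorem 3

**Step 1: The identity.** Take $f=R$. The ratio $f(\tau)/M'$ is $1$ on success and $0$ on failure. Sum Lemma 9 over all rollouts, which is valid because every term is nonnegative. Exactly one rollout succeeds, and the first starts with $V(x_0)/M=1$. Hence
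$$\mathbb E\sum_t(\rho_t-1)=\mathbb E\sum_{i=1}^N\frac{V(x^{(i)})}{M^{(i)}}.$$
Adding the localization regret turns the right side into $L$. The record rises from $J$ to $1$, so $\sum_t\log\rho_t=\log(1/J)$. This proves (1). The two terms are nonnegative because $V(x^{(i)})\le M^{(i)}$ and $\log\rho\le\rho-1$.

**Step 2: The KL bound.** Now take $f=dq/d\pi$, so the initial record is $1$. Let $\tau$ and $M$ be the final trace and record. Then
$$\log f(\tau)=\sum_t\log\rho_t+\log\frac{f(\tau)}M\le\sum_t(\rho_t-1)+\frac{f(\tau)}M-1 .$$
Sum Lemma 9 over the $N+1$ rollouts, using $W(x)/M\le1$ at each start. The right side has expectation at most $\mathbb E[N+1]-1=L$. The left side has expectation $\mathrm{KL}(q\,\|\,\pi)$.

**Step 3: Poisson domination.** Return to $f=R$. Let $\xi_i$ be the increase in the log record during rollout $i$, with $\xi_i=0$ after termination. Along a rollout, $V$ is a nonnegative martingale that starts at or below the record. The maximal inequality gives
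$$\Pr(\xi_i\ge z\mid\text{past})\le e^{-z}\qquad(z>0).$$
By induction, $\xi_1+\dots+\xi_k$ is stochastically dominated by a sum $\Gamma_k$ of $k$ independent unit exponentials. Success requires the record to reach $1$. Therefore
$$\Pr(N<k)\le\Pr\big(\Gamma_k\ge\log(1/J)\big)=\Pr\big(\mathrm{Poisson}(\log(1/J))<k\big).$$

**Step 4: The upper bound.** Reset to a highest-value prefix of the latest trace. By induction this prefix attains the record, since each trace contains the previous reset state. The localization regret is thus zero. Each rollout succeeds with probability at least $J$, so $N<\infty$ almost surely.

The function $(\rho-1)/\log\rho$ is increasing, and $\rho_t\le\kappa$. Hence
$$L=\mathbb E\sum_t(\rho_t-1)\le\frac{\kappa-1}{\log\kappa}\,\mathbb E\sum_t\log\rho_t=\frac{\kappa-1}{\log\kappa}\log\frac1J .$$
The lower bound in (c) follows from (b).

**Step 5: Tightness.** Take a unique solution whose thoughts each have probability $1/\kappa$, so that $J=\kappa^{-H}$. Every terminating repair process raises the record exactly $H$ times, each time by the factor $\kappa$. By (1), every localizer has $L\ge H(\kappa-1)$, which equals the upper bound. ∎

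## Appendix C: Convergence Proofs

### C.1 Proof of Theorem 4

Given the prompt, a capped run has finitely many possible transcripts. Each contains at most $2HK$ random choices. Differentiating the transcript probabilities gives
$$\nabla L_K=\mathbb E[CS],\qquad\nabla^2L_K=\mathbb E\big[C\,(SS^\top+\nabla S)\big].$$
The derivative bounds justify averaging these formulas over prompts.

Scores are martingale differences, so $\mathbb E\|S\|^2\le2HKB^2$. Also $\|\nabla S\|\le2HKB^2$ and $C\le K$. It follows that
$$\mathbb E\|CS\|^2\le2HK^3B^2,\qquad\|\nabla^2L_K\|\le4HK^2B^2 .$$
Taylor's theorem and the choice of $\eta$ give
$$\mathbb EL_K(\theta_{t+1})\le\mathbb EL_K(\theta_t)-\eta\,\mathbb E\|\nabla L_K(\theta_t)\|^2+\frac{\eta\zeta^2}2 .$$
Summing over $t$ and using $L_K\ge0$, we obtain
$$\mathbb E\|\nabla L_K(\hat\theta)\|^2\le\frac{D}{\eta T}+\frac{\zeta^2}{2}\le\zeta^2.$$
Dropping the gradient term gives $\mathbb EL_K(\theta_t)\le D+t\eta\zeta^2/2\le2D$ for $t<T$. ∎

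### C.2 The Error Forest

Assume error-locality and return. At a clean state $x$, let $p(x)$ be the probability of a correct thought. For each wrong thought $y$, define the odds $o_{x,y}=\pi(y\mid x)/p(x)$.

A *passage at $x$* begins when a thought is about to be drawn at $x$ and ends at the first correct draw there. The repair process consists of $H$ successive passages, one at each depth.

A wrong draw $y$ at $x$ causes some number $Z\ge1$ of failed rollouts before the localizer selects a clean prefix $x'$. All these rollouts share the same first wrong thought. By error-locality, the law of $(Z,x')$ depends on $(x,y)$ and not on the policy.

If $x'=x$, the passage continues. Otherwise the reset was early, so the solution is unique by the return condition. The process then completes fresh passages at each state from $x'$ to the parent of $x$, and arrives at $x$ again.

Represent each wrong draw by a node of weight $Z$. Its children are the wrong draws of these fresh passages. Children occur at strictly smaller depths, so the forest is almost surely finite. Its total weight is $N$. By the strong Markov property, given the wrong draws of a passage, their weighted subtrees are independent.

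**Lemma 10 (Thinning).** *Let $\pi'$ have the same conditional distribution over correct thoughts as $\pi$ at every clean state. Suppose its odds are $c_{x,y}\,o_{x,y}$, where $c_{x,y}\le c\le1$. Then the reset counts can be coupled so that $N'\le N$ and $\mathbb E[N'\mid N]\le cN$.*

*Proof.* The correct thought that ends a passage is independent of the preceding wrong draws and has the same law under both policies. We may therefore use the same prompt and final solution in both processes.

Let $n_y$ count the draws of wrong thought $y$ at $x$ during a passage at $x$. The joint generating function is
$$\mathbb E\prod_yz_y^{n_y}=\frac{p(x)}{1-\sum_y\pi(y\mid x)z_y}=\frac1{1+\sum_yo_{x,y}(1-z_y)},$$
where the sums run over wrong thoughts. Keep each draw of type $y$ independently with probability $c_{x,y}$. This replaces $1-z_y$ by $c_{x,y}(1-z_y)$ and so gives the counts under $\pi'$.

Apply this thinning at every node, deleting the descendants of each deleted node. By induction on depth, the result has the law of the forest under $\pi'$. Weights are unchanged, and each node survives with probability at most $c$. ∎

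### C.3 Proof of Theorem 5

**Step 1: A descent direction.** Fix $\theta$ and its separating vector $u$. For $s\ge0$, define
$$\pi^s(y\mid x)\propto\pi_\theta(y\mid x)\exp\big(s\langle u,\nabla\log\pi_\theta(y\mid x)\rangle\big).$$
Scores have mean zero, so $\partial_s\log\pi^s=\langle u,\nabla\log\pi_\theta\rangle$ at $s=0$. The derivative of $L_K(\pi^s)$ at zero is therefore $\langle u,\nabla L_K(\theta)\rangle$.

By separation, Lemma 10 applies with $c=e^{-\gamma s}$. On $\{N>K\}$, the capped count cannot increase. On $\{N\le K\}$, neither count is affected by the cap. Thus
$$L_K(\pi^s)\le L_K(\theta)-(1-e^{-\gamma s})\,\mathbb E\big[N\,\mathbf 1\{N\le K\}\big].$$
Dividing by $s$ and letting $s\downarrow0$ gives $\|\nabla L_K(\theta)\|\ge\gamma\Pr(1\le N\le K)$.

**Step 2: Gradient domination.** The first rollout fails with probability $1-J$, so
$$1-J=\Pr(1\le N\le K)+\Pr(N>K).$$
The last term is at most $L_K/K$. Together with Step 1, this proves (3).

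**Step 3: The rate.** Since $L_K(\theta_0)\le L(\theta_0)\le D$, Theorem 4 and (3) give
$$\mathbb E[1-J(\hat\theta)]\le\frac\zeta\gamma+\frac{2D}K\le\varepsilon .$$
We have $K\le5D/\varepsilon$, so $T=O(H^2B^4D^6\gamma^{-4}\varepsilon^{-9})$. Each iteration uses at most $C+1$ rollouts, and $\mathbb E[C+1]\le2D+1$. ∎

### C.4 Proof of Corollary 6

**Part (a).** Fix a prompt. Let $z_h$ be the expected number of failures in a passage at step $h$ under $\theta_0$. The passage has $o$ wrong draws in expectation, and each has $\mathbb EZ\le1/\beta$. Each also triggers a passage at step $h-k$ with probability at most $t_k$. Hence
$$z_h\le o\Big(\frac1\beta+\sum_{k=1}^{h-1}t_k\,z_{h-k}\Big).$$
Induction gives $z_h\le2o/\beta$, so $L(\theta_0)\le2oH/\beta$.

**Part (b).** Standardized advantages vanish when all rewards are zero. The parameters therefore remain at $\theta_0$ until some rollout succeeds.

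On each prompt, the first rollout succeeds with probability $J_0$. If it fails, it is the seed, and each of the $G$ base rollouts succeeds with probability $J_0$. Whatever prefix of the seed is selected, the maximal inequality bounds the success probability of each continuation by
$$\mathbb E\max_hV(x_h)\le\int_0^1\min(1,J_0/z)\,dz=J_0\log(e/J_0),$$
where $x_h$ ranges over the prefixes of the first rollout. A union bound over these $2G+1$ rollouts and the $n$ prompts completes the proof. ∎
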